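\documentclass[12pt,reqno]{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\def\R{\mathcal{R}}
\def\dR{{\partial\mathcal{R}}}
\def\S{\mathcal{S}}
\def\N{\mathcal{N}}
\def\K{\mathcal{K}}
\def\DD{\mathcal{D}}
\def\RR{\mathbb{R}}
\def\d{\,{\rm d}}
\def\eps{\varepsilon}
\def\wto{\overset{*}{\rightharpoonup}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Generic uniqueness in radiative transfer]{Generic uniqueness of absorption and scattering in stationary radiative transfer with isotropic sources and averaged measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the identification of the absorption and the scattering rate in stationary radiative transfer when neither the sources nor the detectors resolve directions. In the diffusion approximation, such data are known not to separate the two parameters. We prove that for the transport equation they generically do. On any bounded convex domain of dimension $d\ge2$, every medium in a residual subset of the natural parameter set is uniquely determined among all bounded measurable media. No smallness or smoothness is assumed, and the sources may be confined to an arbitrarily small part of the boundary. Moreover, one fixed and arbitrarily weak absorber, placed near the sources and unknown to the observer, makes all media of bounded variation identifiable. As a consequence, for generic media Tikhonov regularization converges to the true parameters for every initial guess.
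\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the stationary radiative transfer equation
\begin{align}\label{eq:rte}
 s\cdot\nabla\phi(z,s)+\mu(z)\phi(z,s)=\sigma(z)\Big(\int_\S\phi(z,s')\d s'-\phi(z,s)\Big)
\end{align}
for the density $\phi$ of particles with position $z\in\R\subset\RR^d$ and direction $s\in\S=\mathbb S^{d-1}$. The measure ${\rm d}s$ has total mass one. By a \emph{medium} we mean a pair $(\mu,\sigma)$ of nonnegative functions in $L^\infty(\R)$, the absorption and the scattering rate. Their sum $a=\mu+\sigma$ is the attenuation. The medium is illuminated by isotropic sources,
\begin{align}\label{eq:bc}
 \phi(y,s)=g(y)\qquad\text{for } y\in\dR,\ s\cdot\nu(y)<0,
\end{align}
where $\nu$ is the outer unit normal, and the detectors record the total outflow
\begin{align}\label{eq:obs}
 \Lambda g(x)=\int_{s\cdot\nu(x)>0}\phi(x,s)\,s\cdot\nu(x)\d s,\qquad x\in\dR .
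\end{align}
This is the basic transport model of continuous-wave optical tomography. We ask whether $\Lambda$ determines $\mu$ and $\sigma$.

Egger and Schlottbom \cite{ES} analyzed the reconstruction of both rates from the outflow \eqref{eq:obs} by Tikhonov regularization over the set
\[
 \DD=\{(\mu,\sigma):\ 0\le\mu\le\overline\mu,\ \ 0\le\sigma\le\overline\sigma\ \text{ a.e.\ in }\R\}.
\]
They proved that the forward map is weakly continuous and deduced that regularized solutions accumulate at media which reproduce the data. Whether such a medium is the true one is a question of uniqueness. In their computations on a disc the result depended on the initial guess, which they took as a sign that uniqueness fails.

Let us review what is known. If sources and detectors resolve directions, the coefficients can be read off from the singularities of the albedo operator \cite{CS}. Parts of this approach survive for averaged detectors if the sources resolve directions \cite{La}, resolve time \cite{BJ}, or are modulated at high frequency \cite{BM}. For \eqref{eq:rte}--\eqref{eq:obs}, both the unscattered and the scattered particles contribute integrable functions to the kernel of $\Lambda$, and the singular decomposition is lost. The closest positive result is due to Bal, Langmore and Monard \cite{BLM}. For known attenuation and small coefficients, they reconstruct the low frequencies of $\sigma$ approximately. Later work has established the instability of the problem \cite{ZZ,DFRV,Bal26}; see also the survey \cite{Bal09} and the discussion of uniqueness in \cite[Section~1]{ZZ}. We are not aware of a uniqueness theorem for both coefficients.

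There are in fact two reasons to expect a negative answer. Arridge and Lionheart \cite{AL} showed that in the diffusion approximation stationary data cannot separate absorption from scattering. Furthermore, for $d=2$ the kernel of $\Lambda$ is one function of two variables, whereas two such functions are sought. We show that uniqueness is nevertheless the rule. The following assumptions are used throughout.
\begin{enumerate}\itemsep1ex
\item[(A1)] $\R\subset\RR^d$, $d\ge2$, is a bounded convex domain.
\item[(A2)] $U$ is an open ball, of any radius, centered at a point of $\dR$, and $\Sigma=U\cap\dR$.
\end{enumerate}
Two media are called \emph{equivalent} if $\Lambda g=\tilde\Lambda g$ on $\dR$ for all bounded $g$ which vanish outside $\Sigma$. A medium is \emph{identifiable} if it is equivalent to no other medium. We stress that the competing medium is an arbitrary pair of nonnegative bounded functions. Recall that a subset of a complete metric space is \emph{residual} if it contains a countable intersection of open dense sets; in particular it is dense.

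\begin{theorem}[Generic uniqueness]\label{thm:main}
Let (A1)--(A2) hold and let $\overline\mu>0$, $\overline\sigma\ge0$ and $1\le p\le\infty$. Then the identifiable media form a residual subset of $\DD$ in the metric of $L^p(\R)\times L^p(\R)$. The same is true in the set of pairs in $\DD$ which are continuous on $\overline\R$, with the uniform metric.
\end{theorem}

The perturbation that produces uniqueness can be localized, and it can be chosen once for a whole class of media. Let $\mathcal X$ be the set of nonnegative continuous functions on $\overline\R$ which vanish outside $U\cap\R$, equipped with the uniform metric.

\begin{theorem}[A universal absorber]\label{thm:absorber}
Let (A1)--(A2) hold and let $\mathcal B$ be a countable union of compact subsets of $L^1(\R)$, for instance $\mathcal B=BV(\R)$. Then every $\eta$ in a residual subset of $\mathcal X$ has the following property: for all media $(\mu,\sigma)$ with $\mu+\sigma\in\mathcal B$, the medium $(\mu+\eta,\sigma)$ is identifiable.
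\end{theorem}

The proofs rest on the observation that a generic attenuation contains faint, finely striped patterns which supply the missing angular resolution. The patterns are not known to the observer, so we must show that no competing medium can imitate their effect. To determine $a$, we use stripes on two scales that point towards a source. The exponential law of attenuation converts them into a signal which is compatible with the linearity of line integrals only if the unscattered parts of the two data sets agree. To determine $\sigma$, we use stripes that are seen both by a source and by a detector. The two modulations resonate for singly scattered particles and average out for all others.

Known high-frequency attenuation patterns are used in X-ray tomography to separate primary from scattered radiation \cite{ZBF}, and our first step is related to that idea. Generic uniqueness theorems for elliptic inverse problems go back to Sun and Uhlmann \cite{SU}, whose method is different. The passage to the limit in the oscillations relies on the weak continuity found in \cite{ES}.

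The paper is organized as follows. Section~\ref{sec:prelim} collects notation and elementary tools, and Section~\ref{sec:properties} contains the required properties of $\Lambda$. The attenuation is treated in Section~\ref{sec:att} and the scattering rate in Section~\ref{sec:scat}. In Section~\ref{sec:generic} we prove the two theorems and apply them to Tikhonov regularization.

\section{Preliminaries}\label{sec:prelim}

Functions on $\R$ are extended by zero, $(f,f')=\int_\R ff'\d z$ is the bilinear pairing, and $\wto$ denotes weak$^*$ convergence in $L^\infty$. We write $\ell=\diam\R$, $\omega_d$ for the area of the unit sphere, and $s_y(z)=(z-y)/|z-y|$. A medium is \emph{bounded by $M$} if $a\le M$.

A point $y\in\dR$ is \emph{regular} if $\R$ has only one supporting hyperplane at $y$. Almost every boundary point is regular, and $\nu$ is continuous on the set of regular points. For regular $y$, the ray from $y$ in direction $s$ meets $\R$ precisely if $s$ belongs to $\S_y=\{s:s\cdot\nu(y)<0\}$. It then leaves $\R$ at a point $x_y(s)$, which depends continuously on $(y,s)$ and injectively on $s$.

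\subsection{Line integrals}
For $f\in L^\infty(\R)$ and $y\in\overline\R$ let
\[
 Df(y,s)=\int_0^\infty f(y+ts)\d t,\qquad If(y,z)=\int_{[y,z]}f\d l ,
\]
where ${\rm d}l$ is arc length. For every fixed $y$ these are defined for a.e.\ $s$ and a.e.\ $z$.

\begin{lemma}\label{lem:lines}
(i) We have $\|Df(y,\cdot)\|_{L^1(\S)}+\|If(y,\cdot)\|_{L^1(\R)}\le C\|f\|_{L^{d+1}(\R)}$ uniformly in $y$, and both functions depend continuously on $y$ in these norms.

(ii) If $f_n\wto f$, then $Df_n(y,\cdot)\wto Df(y,\cdot)$ for every $y$. Moreover, along a subsequence, the restrictions of $f_n$ to almost every line converge weakly$^*$ to those of $f$.
\end{lemma}
\begin{proof}
In polar coordinates,
\[
 \int_\S\beta(s)Df(y,s)\d s=\frac1{\omega_d}\int_\R f(z)\,\beta(s_y(z))\,|z-y|^{1-d}\d z .
\]
This gives the first claim in (ii). Together with H\"older's inequality and the bound $|If(y,z)|\le D|f|(y,s_y(z))$, it also gives the estimate in (i). Continuity in $y$ is clear for $f\in C_c(\R)$ and follows in general by density. Finally, the X-ray transform $X$ is compact from $L^2(\R)$ to $L^2$ of the space of lines, because $X^*X$ has the weakly singular kernel $c|z-z'|^{1-d}$. Along a diagonal subsequence we thus have $X(mf_n)\to X(mf)$ almost everywhere, for all monomials $m$. Since the $f_n$ are uniformly bounded, the last claim follows.
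\end{proof}

We also need a variant, for sources on the boundary, of the uniqueness theorem for the divergent beam transform \cite{HSSW}. The proof uses Cauchy-type integrals in the spirit of \cite{ABK}.

\begin{lemma}\label{lem:beam}
If $f\in L^\infty(\R)$ and $Df(y,\cdot)=0$ for a.e.\ $y\in\Sigma$, then $f=0$.
\end{lemma}
\begin{proof}
Let first $d=2$, identify $\RR^2$ with $\mathbb C$, and let $\Sigma$ be any nonempty relatively open part of $\dR$. The area integrals
\[
 F_j(y)=\int_\R f(z)\,\frac{(\bar z-\bar y)^j}{(z-y)^{j+1}}\d z,\qquad j\ge0,
\]
are continuous on $\mathbb C$. They vanish on $\Sigma$, since their kernels are homogeneous of degree $-1$. Suppose that $(f,\bar z^kz^m)=0$ for all $k<j$ and $m\ge0$. By expansion at infinity and analytic continuation, $(f,\bar z^k(z-y)^{-j-1})=0$ for $k<j$ and $y\notin\overline\R$. Hence $F_j(y)=(f,\bar z^j(z-y)^{-j-1})$ is holomorphic outside $\overline\R$. Near a point of $\Sigma$, the function which equals $F_j$ outside $\overline\R$ and zero in $\overline\R$ is continuous, and holomorphic where it does not vanish. By Rad\'o's theorem it is holomorphic, and therefore zero. Thus $F_j=0$ outside $\overline\R$, and expansion at infinity yields $(f,\bar z^jz^m)=0$ for all $m$. By induction, $f$ is orthogonal to all polynomials.

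For $d\ge3$, the integral of $f$ vanishes over almost every line meeting $\R$ and $\Sigma$. By Fubini's theorem and the planar case, $f$ vanishes a.e.\ on almost every two-dimensional plane meeting $\R$ and $\Sigma$. Among the planes through any given $z\in\R$, those meeting $\Sigma$ have positive measure. Hence $f=0$.
\end{proof}

\subsection{Oscillating functions}
A real measurable function $\varphi$ on a finite measure space will be called a \emph{phase} if preimages of null sets are null sets. For a phase, the Riemann--Lebesgue lemma gives $e^{in\varphi}\wto0$ as $n\to\infty$. By polynomial approximation in $t$ it follows that
\begin{align}\label{eq:RL}
 F(\cdot,\cos n\varphi)\wto\frac1\pi\int_0^\pi F(\cdot,\cos\theta)\d\theta
\end{align}
for every bounded $F(x,t)$ which is measurable in $x$ and continuous in $t\in[-1,1]$.

\subsection{Thin sets}
Both main theorems will follow from one statement about attenuations. We call a set $\N\subset L^1(\R)$ \emph{avoidable} if for every compact $\K\subset L^1(\R)$ and every $\delta>0$ there is a function $\eta\in C_c(U\cap\R)$ with
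\[
 0\le\eta\le\delta\qquad\text{and}\qquad\dist(\K+\eta,\N)>0 .
\]
Here and below, $\dist$ refers to $L^1(\R)$. A set is \emph{thin} if it is covered by countably many avoidable sets. Our aim is to show that the attenuations of all non-identifiable media form a thin set.

\section{Properties of the measurement operator}\label{sec:properties}

\subsection{Integral representation}
Consider a medium bounded by $M$. For regular $y$ and $z,z'\in\R$ put
\[
 P_y(z)=\frac{\nu(y)\cdot(y-z)}{\omega_d|y-z|^d}\,e^{-Ia(y,z)},\qquad
 K(z,z')=\frac{e^{-Ia(z,z')}}{\omega_d|z-z'|^{d-1}},\qquad
 Jg=\int_\dR P_y\,g(y)\d y .
\]
We write $P_y[a]$ if the attenuation has to be specified, and we identify kernels with their integral operators. Note that $0<P_y(z)\le\omega_d^{-1}|z-y|^{1-d}$ and $\|Jg\|_\infty\le\|g\|_\infty$. By Lemma~\ref{lem:lines} and Vitali's theorem, $y\mapsto P_y\in L^1(\R)$ is continuous on the regular points.

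Integration along rays shows that \eqref{eq:rte}--\eqref{eq:bc} is equivalent to the Peierls equation
\begin{align}\label{eq:peierls}
 u=Jg+K\sigma u\qquad\text{for } u=\int_\S\phi\d s .
\end{align}
Since $\sigma\le a$, the norm of $K\sigma$ on $L^\infty(\R)$ is at most $1-e^{-M\ell}$. Hence \eqref{eq:peierls} has a unique bounded solution for bounded $g$, and
\[
 \sigma u=TJg,\qquad T=\sigma+\sigma G\sigma,\qquad G=\sum_{k\ge0}(K\sigma)^kK .
\]
Each term of this series has a kernel of size $O(|z-z'|^{1-d})$. The kernel is bounded for $k=d$, and from there on the bounds decrease geometrically. Therefore
\begin{align}\label{eq:G}
 0\le G(z,z')\le C|z-z'|^{1-d},
\end{align}
and $T$ is bounded on every $L^p(\R)$, with constants depending only on $M$ and $\R$. Splitting the outflow into its unscattered and scattered parts gives, for bounded $g$ and $h$,
\begin{align}\label{eq:rep}
 \int_\dR h\,\Lambda g\d x=\int_\dR g(y)\int_{\S_y}|s\cdot\nu(y)|\,e^{-Da(y,s)}\,h(x_y(s))\d s\d y+(Jh,TJg).
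\end{align}

\subsection{Weak continuity}
For $d=3$ the next result is contained in \cite[Theorem~3.2]{ES}. We include a short proof for all dimensions.

\begin{lemma}\label{lem:weak}
If $\mu_n\wto\mu$ and $\sigma_n\wto\sigma$ for a sequence of media, then $\int h\,\Lambda_ng\d x\to\int h\,\Lambda g\d x$ for all bounded $g,h$. In particular, weak$^*$ limits of equivalent media are equivalent.
\end{lemma}
\begin{proof}
It suffices to argue along subsequences. By Lemma~\ref{lem:lines}(ii) and dominated convergence, the first term in \eqref{eq:rep} converges, and $J_ng\to Jg$ and $J_nh\to Jh$ in $L^2(\R)$. Cutting off the kernels near the diagonal, we also see that $K_n$ converges to the compact operator $K$ in the operator norm on $L^2(\R)$. The solutions $u_n$ of \eqref{eq:peierls} are uniformly bounded, so a subsequence converges strongly in $L^2(\R)$ to some bounded $u$. Then $\sigma_nu_n\rightharpoonup\sigma u$, the function $u$ solves the limit equation, and $(J_nh,\sigma_nu_n)\to(Jh,\sigma u)$.
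\end{proof}

\subsection{Compactness}
The unscattered parts of the data of two equivalent media need not agree a priori. Their difference, however, cannot oscillate.

\begin{lemma}\label{lem:compact}
Let $y\in\Sigma$ be regular and $M>0$. The functions
\begin{align}\label{eq:psi}
 \psi=e^{-D\tilde a(y,\cdot)}-e^{-Da(y,\cdot)},
\end{align}
formed from all pairs of equivalent media bounded by $M$, lie in a compact subset of $L^1(\S_y)$.
\end{lemma}
\begin{proof}
Take $h$ continuous in \eqref{eq:rep}, and let $g$ be the normalized indicator function of a shrinking neighborhood of $y$. By the continuity properties noted above, equivalence implies
\[
 \int_{\S_y}|s\cdot\nu(y)|\,\psi(s)\,h(x_y(s))\d s=\int_\dR h\,\big(J^*TP_y-\tilde J^*\tilde T\tilde P_y\big)\d x,
\]
where
\begin{align}\label{eq:Jstar}
 J^*q(x)=\int_{s\cdot\nu(x)>0}s\cdot\nu(x)\int_0^\infty q(x-ts)\,e^{-Ia(x,x-ts)}\d t\d s .
\end{align}
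Push-forward by the continuous injection $x_y$ preserves the total variation of measures. Moreover, $|\psi|\le1$ and $|s\cdot\nu(y)|>0$ on $\S_y$. It therefore suffices to show that the functions $J^*TP_y$, for all media bounded by $M$, form a relatively compact set in $L^1(\dR)$.

By \eqref{eq:G} we have $0\le TP_y\le C|z-y|^{1-d}$, and $J^*:L^1(\R)\to L^1(\dR)$ has norm at most one. Up to a uniformly small error we may thus replace $TP_y$ by uniformly bounded functions $q$. Given such a sequence, assume $a_n\wto a$ and $q_n\wto q$. By Lemma~\ref{lem:lines}(ii) we may assume the same on almost every line. On such a line the exponential factors in \eqref{eq:Jstar} converge uniformly in $t$, so the inner integrals converge. Dominated convergence gives $J_n^*q_n\to J^*q$ in $L^1(\dR)$.
\end{proof}

\section{Identification of the attenuation}\label{sec:att}

\begin{theorem}\label{thm:att}
The set of attenuations $a$ of those media which are equivalent to a medium with attenuation $\tilde a\ne a$ is thin.
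\end{theorem}
\begin{proof}
For a regular point $y\in\Sigma$, a function $\beta\in C_c(\S_y)$ and positive integers $M,N$, let $\N$ be the set of all $a$ for which there are equivalent media, bounded by $M$ and with attenuations $a$ and $\tilde a$, such that
\begin{align}\label{eq:defect}
 \Big|\int_{\S_y}\beta(s)\,D(a-\tilde a)(y,s)\d s\Big|\ge\frac1N .
\end{align}
Let $y$ and $\beta$ run through countable dense sets. By Lemmas~\ref{lem:lines}(i) and \ref{lem:beam}, the corresponding sets $\N$ cover the set in the theorem. We show that each $\N$ is avoidable, and abbreviate $Df=Df(y,\cdot)$.

Define the Lipschitz function $L(t)=\log\max\{t,\frac12e^{-M\ell}\}$. For equivalent media bounded by $M$, and with $\psi$ as in \eqref{eq:psi}, we have
\begin{align}\label{eq:log}
 1+\psi e^{Da}\ge e^{-M\ell}\qquad\text{and}\qquad D(a-\tilde a)=L\big(1+\psi e^{Da}\big).
\end{align}

\emph{Step 1: The pattern.} Suppose that avoidability fails for some $\K$ and $\delta$. Choose $\chi\in C_c(U\cap\R)$ with $0\le\chi\le\delta/2$ such that $\tau=D\chi$ is positive on $\supp\beta$. Fix a unit vector $e$ and put $\varphi(s)=e\cdot s$ and $\varphi(z)=e\cdot s_y(z)$. These are phases on $\S_y$ and on $\R$. The functions
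\[
 \eta_{j,n}=\chi\,(1+\cos j\varphi\,\cos n\varphi),\qquad j,n\in\mathbb N,
\]
belong to $C_c(U\cap\R)$ and take values in $[0,\delta]$. Hence there are $a_{j,n}\in\N$ with $\dist(a_{j,n},\K+\eta_{j,n})<1/n$. Let $\tilde a_{j,n}$ and $\psi_{j,n}$ belong to a pair of media as in the definition of $\N$. Writing $a_{j,n}=b_{j,n}+\chi\cos j\varphi\cos n\varphi$ and using that $\varphi$ is constant on rays from $y$, we obtain from \eqref{eq:log}
\begin{align}\label{eq:jn}
 D(a_{j,n}-\tilde a_{j,n})=L\big(1+\psi_{j,n}\exp(Db_{j,n}+\tau\cos j\varphi\cos n\varphi)\big).
\end{align}

\emph{Step 2: The limit $n\to\infty$.} Fix $j$ and pass to a subsequence. The uniformly bounded functions $b_{j,n}$ converge in $L^1(\R)$ to some $b_j\in\K+\chi$. Thus $a_{j,n}\wto b_j$, and $Db_{j,n}\to Db_j$ in $L^1(\S_y)$. By Lemma~\ref{lem:compact} we may assume $\psi_{j,n}\to\psi_j$ in $L^1(\S_y)$. We may also assume that both media converge weakly$^*$. By Lemma~\ref{lem:weak} their limits are equivalent media bounded by $M$, with attenuations $b_j$ and $\tilde a_j$. By Lemma~\ref{lem:lines}(ii), this pair still satisfies \eqref{eq:defect}. Let $\psi_j'$ be its function \eqref{eq:psi}.

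We can now compute $D(b_j-\tilde a_j)$ in two ways, by applying \eqref{eq:log} to the limit pair, and by taking weak$^*$ limits in \eqref{eq:jn} with the help of \eqref{eq:RL}. This gives
\begin{align}\label{eq:j}
 D(b_j-\tilde a_j)=L\big(1+\psi_j'e^{Db_j}\big)
 =\frac1\pi\int_0^\pi L\big(1+\psi_je^{Db_j}e^{\tau\cos j\varphi\cos\theta}\big)\d\theta .
\end{align}

\emph{Step 3: The limit $j\to\infty$.} By compactness of $\K$ and Lemma~\ref{lem:compact}, along a subsequence
\[
 \psi_je^{Db_j}\to c,\qquad \psi_j'e^{Db_j}\to c'\qquad\text{in }L^1(\S_y),
\]
with bounded functions $c,c'$ and $1+c'\ge e^{-M\ell}$. Set
\[
 \Psi(s,t)=\frac1\pi\int_0^\pi L\big(1+c(s)e^{t\tau(s)\cos\theta}\big)\d\theta .
\]
By \eqref{eq:j}, $\Psi(\cdot,\cos j\varphi)$ converges \emph{strongly} in $L^1(\S_y)$ to $L(1+c')$. Applying \eqref{eq:RL} to $F=|\Psi-L(1+c')|$, we find that for almost every $s$
\[
 \Psi(s,t)=L(1+c'(s))\qquad\text{for all } t\in[-1,1].
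\]
At $t=0$ this yields $c(s)=c'(s)$. For small $t$, the truncation in $L$ is therefore inactive, and
\[
 0=\partial_t^2\Psi(s,0)=\frac{\tau(s)^2}{2}\,\frac{c(s)}{(1+c(s))^2}.
\]
Hence $c'=c=0$ a.e.\ on $\supp\beta$. By \eqref{eq:j}, $\int\beta\,D(b_j-\tilde a_j)\d s\to0$, which contradicts \eqref{eq:defect}.
\end{proof}

\section{Identification of the scattering rate}\label{sec:scat}

In this section we prove the following counterpart of Theorem~\ref{thm:att}.

\begin{theorem}\label{thm:scat}
The set of functions $a$ which are the common attenuation of two different equivalent media is thin.
\end{theorem}

\subsection{An integral identity}
Two equivalent media with the same attenuation share the operator $J$ and the first term in \eqref{eq:rep}. With $\rho=\sigma-\tilde\sigma$, we associate to the pair the bilinear form
\[
 Q(f,f')=(f,(T-\tilde T)f')=(\rho f,f')+(\sigma f,G\sigma f')-(\tilde\sigma f,\tilde G\tilde\sigma f').
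\]
Then, for all bounded and possibly complex $g,h$ vanishing outside $\Sigma$,
\begin{align}\label{eq:Q0}
 Q(Jg,Jh)=0 .
\end{align}
Functions oscillating with a common phase isolate the first term of $Q$.

\begin{lemma}\label{lem:resonance}
Let $\varphi$ be a phase on $\R$. If $F_0F_1$ is integrable over $\R$ and $|z-z'|^{1-d}F_0(z)F_1(z')$ is integrable over $\R\times\R$, then for a fixed pair of media
\[
 \lim_{n\to\infty}2Q(F_0\cos n\varphi,F_1\cos n\varphi)
 =\lim_{n\to\infty}Q(F_0e^{-in\varphi},F_1e^{in\varphi})=(\rho F_0,F_1).
\]
\end{lemma}
\begin{proof}
Testing with tensor products shows that $e^{\pm in\varphi(z)}e^{\pm in\varphi(z')}\wto0$ on $\R\times\R$ for all choices of signs. By \eqref{eq:G}, the terms containing $G$ and $\tilde G$ tend to zero. It remains to note that $2\cos^2n\varphi\wto1$.
\end{proof}

Such functions will be generated by the following attenuations.

\begin{lemma}\label{lem:sequence}
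Let $\N$ be a set of functions with values in $[0,M]$ which is not avoidable. Let $0\le\chi\in C_c(U\cap\R)$, and let $\varphi$ be a phase on $\R$ which is continuous near $\supp\chi$. Then for every sufficiently small $\eps>0$ there are functions, indexed by an infinite set of positive integers $n$, with
\begin{align}\label{eq:an}
 a_n=b_n+\eps\chi\cos n\varphi\in\N,\qquad b_n\to b\ \text{ in }L^{d+1}(\R),\qquad 0\le b\le M .
\end{align}
\end{lemma}
\begin{proof}
Let avoidability fail for $\K$ and $\delta$, and let $2\eps\chi\le\delta$. Choose $a_n\in\N$ at distance less than $1/n$ from $\K+\eps\chi(1+\cos n\varphi)$. The functions $b_n$ are uniformly bounded, and a subsequence converges in $L^1(\R)$. Its limit is also the weak$^*$ limit of the $a_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scat} for $d\ge3$}
Fix two different regular points $y_0,y_1\in\Sigma$. Let $A$ be the line through them, $\Pi$ the orthogonal projection onto $(y_1-y_0)^\perp$, and $e$ a unit vector in this subspace. Since $d\ge3$,
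\[
 \varphi(z)=\frac{e\cdot\Pi(z-y_0)}{|\Pi(z-y_0)|},\qquad z\notin A,
\]
is a phase. It is constant on the rays from $y_0$ and also on the rays from $y_1$. For $0\le\chi\in C_c((U\cap\R)\setminus A)$ put
\[
 \tau_i=I\chi(y_i,\cdot),\qquad F_i[a]=\tau_i\,P_{y_i}[a],\qquad i=0,1 .
\]

\emph{Step 1: Point sources.} Let $B_i$ be the ball around $y_i$ of radius $|y_0-y_1|/3$. Fix $1<p<d/(d-1)$ with conjugate exponent $p'$, and define $Y_i=L^p(\R)\cap L^{p'}(\R\setminus B_i)$. The kernel $|z-z'|^{1-d}$ acts boundedly on $L^p(\R)$ and $L^{p'}(\R)$, and it is bounded on $B_0\times B_1$. Splitting $f_i\in Y_i$ into its parts inside and outside $B_i$, we see that $f_0,f_1$ satisfy the integrability conditions of Lemma~\ref{lem:resonance}, and that
\begin{align}\label{eq:Qbound}
 |Q(f_0,f_1)|\le C\|f_0\|_{Y_0}\|f_1\|_{Y_1}
\end{align}
uniformly for media bounded by $M$. For functions bounded by $C|z-y|^{1-d}$ with $y\to y_i$, convergence in measure implies convergence in $Y_i$, by Vitali's theorem. In the same way, $y\mapsto P_y\in Y_i$ is continuous on the regular points near $y_i$. Concentrating $g$ and $h$ in \eqref{eq:Q0}, we obtain
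\begin{align}\label{eq:Qpoint}
 Q(P_y,P_{y'})=0\qquad\text{for all regular $y$ near $y_0$ and $y'$ near $y_1$.}
\end{align}

\emph{Step 2: If $(\rho F_0[a],F_1[a])=0$ for all $\chi$, then $\rho=0$.} Let $0\le\beta_i\in C_c(\S_{y_i})$ vanish near the directions of $A$, and let $0\le\kappa\in C_c(0,1)$ have integral one. For small $r$, the functions $\chi_i(y_i+ts)=r^{-1}\kappa(t/r)\beta_i(s)$ are admissible. Using the hypothesis for $\chi_0$, $\chi_1$ and $\chi_0+\chi_1$ gives
\[
 \int_\R\rho\,P_{y_0}P_{y_1}\big[I\chi_0(y_0,z)\,I\chi_1(y_1,z)+I\chi_1(y_0,z)\,I\chi_0(y_1,z)\big]\d z=0 .
\]
The second product is zero, because its two factors are supported on opposite sides of the hyperplane bisecting $[y_0,y_1]$. As $r\to0$, the first product converges boundedly to $\beta_0(s_{y_0}(z))\beta_1(s_{y_1}(z))$. So the image of the measure $\rho P_{y_0}P_{y_1}\d z$ under $z\mapsto(s_{y_0}(z),s_{y_1}(z))$ vanishes. This map is continuous and injective on $\R\setminus A$, and $P_{y_i}>0$. Hence $\rho=0$.

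\emph{Step 3: The covering.} Given $\chi$ and positive integers $M,N$, let $\N$ be the set of common attenuations $a\le M$ of equivalent pairs for which
\begin{align}\label{eq:bad3}
 \big|Q(F_0[a]\cos n\varphi,F_1[a]\cos n\varphi)\big|\ge1/N\qquad\text{for all }n\ge N .
\end{align}
The quantity in Step~2 is continuous in $\chi$ for the uniform norm, so countably many $\chi$ suffice there. By Lemma~\ref{lem:resonance}, countably many sets $\N$ thus cover the set in the theorem.

\emph{Step 4: Each $\N$ is avoidable.} Otherwise take $a_n$ as in \eqref{eq:an}, with $\eps<1$, and let $Q_n$ be the forms of the corresponding pairs. Let $y\notin A$ be regular. For almost every $z\in\R$, the segment $[y,z]$ misses $A$ and $\varphi(z)\ne\varphi(y)$. Then $\varphi$ is analytic and nonconstant on the segment, and hence a phase there. Consequently $I(\chi\cos n\varphi)(y,\cdot)\to0$ in $L^1(\R)$. By a diagonal argument there are regular points $y_{i,n}\to y_i$ such that
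\[
 I(\chi\cos n\varphi)(y_{i,n},\cdot)\to0\ \text{ in }L^1(\R),\qquad\text{whereas}\qquad I(\chi\cos n\varphi)(y_i,\cdot)=\tau_i\cos n\varphi .
\]
By Lemma~\ref{lem:lines}(i), both $P_{y_{i,n}}[a_n]$ and $P_{y_i}[b_n]=P_{y_i}[a_n]\,e^{\eps\tau_i\cos n\varphi}$ converge to $P_{y_i}[b]$ in measure, and therefore in $Y_i$. Expanding the exponential, we find
\[
 P_{y_{i,n}}[a_n]-P_{y_i}[a_n]=\eps F_i[a_n]\cos n\varphi+O(\eps^2)+o(1)\qquad\text{in }Y_i,
\]
where $o(1)$ refers to $n\to\infty$ at fixed $\eps$. By \eqref{eq:Qpoint}, $Q_n$ vanishes on the pair of left-hand sides for large $n$. Dividing by $\eps^2$ and using \eqref{eq:Qbound}, we arrive at
\[
 \limsup_{n\to\infty}\big|Q_n(F_0[a_n]\cos n\varphi,F_1[a_n]\cos n\varphi)\big|\le C\eps ,
\]
with $C$ depending only on $M$, $\chi$ and the geometry. For $\eps<1/(CN)$ this contradicts \eqref{eq:bad3}. \qed

\subsection{Proof of Theorem~\ref{thm:scat} for $d=2$}
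In the plane there is no phase which is constant on the rays from two different points. We therefore concentrate sources and detectors at the same point. This creates a boundary layer which is stronger than the desired signal. We remove it by a rescaling argument, related to boundary determination in the conductivity problem \cite{KV}.

A convex function is twice differentiable almost everywhere. We may thus choose coordinates such that $0\in\Sigma$, $\R\subset\RR^2_+=\{z_2>0\}$, and $\dR$ is given near $0$ by $z_2=\gamma(z_1)$, where $\gamma(0)=0$ and the one-sided derivatives of $\gamma$ are $O(|z_1|)$. On $\RR^2_+$ we use the coordinates
\[
 \varphi(z)=z_1/z_2,\qquad v(z)=1/z_2 .
\]
Let $0\le\chi\in C_c(U\cap\R)$, and let $g$ be a function on $\RR$ whose Fourier transform $\hat g(\xi)=\int e^{-it\xi}g(t)\d t$ is nonnegative and belongs to $C_c^\infty(0,\infty)$. Put
\[
 \tau(z)=\int_{[0,z]}\chi(x)\,\hat g\big(v(x)-v(z)\big)\d l(x),\qquad F[a]=\tau\,P_0[a].
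\]
The function $F[a]$ is bilinear in $(\chi,\hat g)$ and bounded by $\|\chi\|_\infty\|\hat g\|_\infty$.

\emph{Step 1: The covering.} Suppose that $(\rho F[a],F[a])=0$ for all $\chi$ and $g$. Given a point of $\R$ with coordinates $(\varphi_0,v_0)$, choose $v_1>v_0$ such that the point $(\varphi_0,v_1)$ lies in $U\cap\R$. With an even bump function $0\le\kappa\in C_c^\infty(-1,1)$ and small $r$, take
\[
 \chi=\frac{v^2}{\sqrt{1+\varphi^2}}\,\kappa\Big(\frac{\varphi-\varphi_0}r\Big)\kappa\Big(\frac{v-v_1}r\Big),\qquad
 \hat g(\xi)=\frac1r\,\kappa\Big(\frac{\xi-v_1+v_0}r\Big).
\]
Since ${\rm d}l=\sqrt{1+\varphi^2}\,v^{-2}\d v$ on rays from $0$, we get
$\tau=\kappa\big(\frac{\varphi-\varphi_0}r\big)\,(\kappa*\kappa)\big(\frac{v-v_0}r\big)$.
Letting $r\to0$, Lebesgue's differentiation theorem yields $\rho=0$.

By continuity, countably many pairs $(\chi,g)$ suffice for this conclusion. By Lemma~\ref{lem:resonance}, the set in the theorem is therefore covered by countably many sets $\N$, each consisting of the common attenuations $a\le M$ of equivalent pairs with
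\begin{align}\label{eq:bad2}
 \big|Q(F[a]e^{-in\varphi},F[a]e^{in\varphi})\big|\ge1/N\qquad\text{for all } n\ge N .
\end{align}
Suppose that one of them is not avoidable. Take $a_n$ as in \eqref{eq:an}, with $\eps<1$, and denote by $J_n$, $Q_n$, $\rho_n$ the objects belonging to the corresponding pairs. Passing to a subsequence, we may assume that $\rho_n(\cdot/n)\wto\rho_\infty$ on $\RR^2_+$.

\emph{Step 2: Concentrated sources.} Let $f\in C_c^\infty(\RR)$ be complex valued with $\int f\d t=0$. Put $y_n(t)=(t/n,\gamma(t/n))$, and let $f_n\d y$ be the image of $f\d t$ under $y_n$. For large $n$, $f_n$ is supported in $\Sigma$ and $|f_n|\le Cn$. Denote by $J^0$ the operator $J$ for $a=0$. We claim that
\begin{align}\label{eq:split}
 J_nf_n=J^0f_n+R_nf+o(1)\qquad\text{in }L^2(\R),
\end{align}
where
\begin{align*}
 R_nf(z)&=P_0[b](z)\int_\RR\big(e^{-\eps w(z,n\varphi(z),t)}-1\big)f(t)\d t,\\
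 w(z,\theta,t)&=\int_{[0,z]}\chi(x)\cos\big(\theta+t(v(x)-v(z))\big)\d l(x).
\end{align*}
Since $w$ vanishes for $z$ near $0$, we have $\|R_nf\|_\infty\le C\|f\|_{L^1}$.

To prove \eqref{eq:split}, fix $t$, $z$ and $0<\lambda\le1$. As $\gamma(t/n)=O(n^{-2})$,
\[
 n\varphi\big(\lambda z+(1-\lambda)y_n(t)\big)=n\varphi(z)+t\big(v(\lambda z)-v(z)\big)+o(1).
\]
Hence $I(\chi\cos n\varphi)(y_n(t),z)-w(z,n\varphi(z),t)\to0$. Also $Ib_n(y_n(t),\cdot)\to Ib(0,\cdot)$ in $L^1(\R)$ by Lemma~\ref{lem:lines}(i). Thus, for a.e.\ $t$,
\[
 \big(P_{y_n(t)}[a_n]-P_{y_n(t)}[0]\big)-\big(P_0[b]\,e^{-\eps w(\cdot,n\varphi,t)}-P_0[0]\big)\to0
\]
in measure. Both brackets are uniformly bounded, because $|P_y[a]-P_y[0]|\le M/2\pi$ in the plane. Integration against $f$, which has mean zero, gives \eqref{eq:split}.

The term $J^0f_n$ is the boundary layer. Pointwise on $\RR^2_+$,
\[
 \frac1n(J^0f_n)(z/n)\to Hf(z):=\frac1{2\pi}\int_\RR\frac{z_2\,f(t)\d t}{(z_1-t)^2+z_2^2}
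 =\frac1{4\pi}\int_\RR e^{i\xi z_1-|\xi|z_2}\hat f(\xi)\d\xi .
\]
The left-hand side is uniformly bounded, since $|f_n|\le Cn$. For large $|z|$ we may subtract $P_0[0]$ under the integral defining $J^0f_n$. Using $|\nu(y_n(t))-\nu(0)|\le C/n$ and $|z|\le n\ell$, we then get the bound $C|z|^{-2}+Cn^{-1}|z|^{-1}\le C'|z|^{-2}$. So the convergence holds in $L^2(\RR^2_+)$. Scaling back, $J^0f_n$ is bounded in $L^2(\R)$ and tends to zero in $L^{3/2}(\R)$.

We insert \eqref{eq:split} into the identity $Q_n(J_nf_n,J_n\bar f_n)=0$. The mixed terms tend to zero, since the $Q_n$ are uniformly bounded on $L^1\times L^\infty$. In $Q_n(J^0f_n,J^0\bar f_n)$, the terms containing $G$ and $\tilde G$ are $O(\|J^0f_n\|^2_{L^{3/2}})$ by \eqref{eq:G} and Young's inequality. What remains is
\begin{align}\label{eq:balance}
 \lim_{n\to\infty}Q_n(R_nf,R_n\bar f)=-\int_{\RR^2_+}\rho_\infty|Hf|^2\d z .
\end{align}
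Since $\|R_nf\|_\infty\le C\|f\|_{L^1}$ and $\|Hf\|_{L^2}^2=c\int|\hat f|^2|\xi|^{-1}\d\xi$, this identity extends by approximation to all Schwartz functions of mean zero.

\emph{Step 3: The boundary layer does not contribute.} We apply \eqref{eq:balance} to $f(t)=e^{i\lambda t}g(t)$ with $\lambda\ge0$. Then $|Hf|^2=e^{-2\lambda z_2}|Hg|^2$, and the right-hand side equals $-\Phi(\lambda)$, where
\[
 \Phi(\lambda)=\int_{\RR^2_+}e^{-2\lambda z_2}\rho_\infty|Hg|^2\d z .
\]
This function is bounded and continuous for $\operatorname{Re}\lambda\ge0$ and holomorphic in the interior. In the definition of $w$ we have $0\le v(x)-v(z)\le\max_{\supp\chi}v$ on the support of the integrand. Hence $w$ is entire in $t$ and bounded on every horizontal strip, uniformly in $z$ and $\theta$. The function $g$ is entire and decays rapidly in such strips. Shifting the integral in $R_nf$ to the line $\operatorname{Im}t=k$ gives $\|R_nf\|_\infty\le C_ke^{-k\lambda}$ for every $k>0$, uniformly in $n$. As $R_n\bar f=\overline{R_nf}$, it follows from \eqref{eq:balance} that $e^{2k\lambda}\Phi(\lambda)$ is bounded on the positive real axis.

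By the Phragm\'en--Lindel\"of principle in the two quadrants, $e^{2k\lambda}\Phi(\lambda)$ is bounded in the right half-plane. It is then bounded by its supremum on the imaginary axis, which does not depend on $k$. Letting $k\to\infty$ shows that $\Phi=0$. For $\lambda=0$ we conclude that
\begin{align}\label{eq:far}
 Q_n(R_ng,\overline{R_ng})\to0 .
\end{align}

\emph{Step 4: Conclusion.} Because $\hat g$ vanishes on $(-\infty,0]$, we have $\int w(z,\theta,t)g(t)\d t=\frac12e^{-i\theta}\tau(z)$. Moreover, $F[a_n]=F[b]+O(\eps)+o(1)$ in $L^2(\R)$ by \eqref{eq:an}. Expanding the exponential in $R_ng$, we obtain
\[
 R_ng=-\frac\eps2\,F[a_n]\,e^{-in\varphi}+O(\eps^2)+o(1)\qquad\text{in }L^2(\R).
\]
Together with \eqref{eq:far} this yields
\[
 \limsup_{n\to\infty}\big|Q_n(F[a_n]e^{-in\varphi},F[a_n]e^{in\varphi})\big|\le C\eps,
\]
where $C$ depends only on $M$, $\chi$, $g$ and $\R$. For $\eps<1/(CN)$ this contradicts \eqref{eq:bad2}. \qed

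\section{Generic uniqueness and the regularized problem}\label{sec:generic}

\subsection{Proofs of the main results}
By Theorems~\ref{thm:att} and \ref{thm:scat}, there are avoidable sets $\N_1,\N_2,\dots$ such that every medium with $\mu+\sigma\notin\bigcup_k\N_k$ is identifiable.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each of the complete metric spaces under consideration, the set
$\mathcal O_k=\{(\mu,\sigma):\dist(\mu+\sigma,\N_k)>0\}$
is open. Given $(\mu,\sigma)$ and $0<\delta<1$, apply avoidability to $\K=\{(1-\delta)\mu+\sigma\}$. We obtain $\eta\in C_c(\R)$ with $0\le\eta\le\delta\overline\mu$ and $((1-\delta)\mu+\eta,\sigma)\in\mathcal O_k$. Thus $\mathcal O_k$ is dense. All media in $\bigcap_k\mathcal O_k$ are identifiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:absorber}]
Write $\mathcal B=\bigcup_i\K_i$ with compact $\K_i$. The sets $\{\eta\in\mathcal X:\dist(\K_i+\eta,\N_k)>0\}$ are open. They are dense, since avoidability can be applied to $\K_i+\eta_0$ for any $\eta_0\in\mathcal X$. Every $\eta$ in their intersection has the asserted property.
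\end{proof}

\subsection{Convergence of minimizers}
We return to the reconstruction method of \cite{ES}, with finitely many sources and detectors. Let $g_j$ and $h_i$ be bounded functions whose spans are dense in $L^1(\Sigma)$ and $L^1(\dR)$, for example indicator functions of boundary patches. For $m=(\mu,\sigma)\in\DD$ write $\mathcal M_{ij}(m)=\int h_i\,\Lambda g_j\d x$. Suppose that data $\mathcal M^n_{ij}$ are given with $\sum_{i,j\le n}|\mathcal M_{ij}^n-\mathcal M_{ij}(m^\dagger)|^2\le\delta_n^2$, and consider
\begin{align}\label{eq:tikhonov}
 \sum_{i,j\le n}|\mathcal M_{ij}(m)-\mathcal M_{ij}^n|^2+\alpha_n\|m-m_0\|^p_{L^p}\to\min_{m\in\DD},\qquad 1<p<\infty .
\end{align}
Minimizers $m_n$ exist by Lemma~\ref{lem:weak}.

\begin{corollary}
Let $m^\dagger\in\DD$ be identifiable, which is the case on a residual subset of $\DD$. If $\alpha_n>0$, $\alpha_n\to0$ and $\delta_n^2/\alpha_n\to0$, then $m_n\to m^\dagger$ in $L^p(\R)\times L^p(\R)$ for every initial guess $m_0$ in this space.
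\end{corollary}
\begin{proof}
The argument is standard \cite{EHN}. Comparison with $m^\dagger$ shows that the residuals tend to zero and that $\limsup\|m_n-m_0\|_{L^p}\le\|m^\dagger-m_0\|_{L^p}$. By Lemma~\ref{lem:weak}, every weak$^*$ accumulation point has the same numbers $\mathcal M_{ij}$ as $m^\dagger$. Since $\Lambda$ is bounded on $L^1(\dR)$ and on $L^\infty(\dR)$, it is equivalent to $m^\dagger$, and hence equal to it. So $m_n\rightharpoonup m^\dagger$, and uniform convexity gives strong convergence.
\end{proof}

\subsection{Remarks}
The exceptional set is described in terms of the attenuation alone. If $a$ lies outside it, then all splittings of $a$ into absorption and scattering are identifiable at once. The proof of Theorem~\ref{thm:main} also shows that for every fixed $\sigma$ the medium is identifiable for a residual set of $\mu$.

Every Borel probability measure on $L^1(\R)$ is concentrated on a countable union of compact sets. Theorem~\ref{thm:absorber} therefore shows that any prior distribution on media, after a shift by one arbitrarily small absorber, gives full measure to identifiable media.

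Our results do not assert that every medium is identifiable, and they do not decide this for a given smooth medium. The absorbers are continuous, but we claim no further regularity. The argument also uses arbitrarily fine scales and yields no rate of stability. It is thus consistent with the instability results of \cite{ZZ,DFRV,Bal26}, and with the dependence on the initial guess observed in \cite{ES} for sixteen sources and detectors.

\section{Conclusions}
For generic media, stationary measurements without any angular resolution determine both the absorption and the scattering rate. This holds in every dimension $d\ge2$, at any optical thickness, against all bounded competitors, and with sources on an arbitrarily small part of the boundary. The non-uniqueness of the diffusion model therefore does not carry over to generic media in radiative transfer, and for such media the Tikhonov minimizers converge to the true parameters. Two natural questions remain: whether uniqueness is also generic in $C^\infty(\overline\R)$, and how much stability can be gained from a well-designed absorber.

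\begin{thebibliography}{99}

\bibitem{ABK}
Arbuzov, E.V., Bukhgeim, A.L., Kazantsev, S.G.: Two-dimensional tomography problems and the theory of $A$-analytic functions.
Siberian Adv. Math. \textbf{8}, 1--20 (1998)

\bibitem{AL}
Arridge, S.R., Lionheart, W.R.B.: Nonuniqueness in diffusion-based optical tomography.
Opt. Lett. \textbf{23}, 882--884 (1998)

\bibitem{Bal09}
Bal, G.: Inverse transport theory and applications.
Inverse Problems \textbf{25}, 053001 (2009)

\bibitem{Bal26}
Bal, G.: Instability estimates for kinetic inverse problems.
arXiv:2612.36137 (2026)

\bibitem{BJ}
Bal, G., Jollivet, A.: Time-dependent angularly averaged inverse transport.
Inverse Problems \textbf{25}, 075010 (2009)

\bibitem{BLM}
Bal, G., Langmore, I., Monard, F.: Inverse transport with isotropic sources and angularly averaged measurements.
Inverse Probl. Imaging \textbf{2}, 23--42 (2008)

\bibitem{BM}
Bal, G., Monard, F.: Inverse transport with isotropic time-harmonic sources.
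SIAM J. Math. Anal. \textbf{44}, 134--161 (2012)

\bibitem{CS}
Choulli, M., Stefanov, P.: An inverse boundary value problem for the stationary transport equation.
Osaka J. Math. \textbf{36}, 87--104 (1999)

\bibitem{DFRV}
Dematt\`e, E., Felisi, A., R\"uland, A., Vel\'azquez, J.J.L.: Instability estimates for the recovery of absorption in the diffusive regime of radiative transfer.
arXiv:2605.20899 (2026)

\bibitem{ES}
Egger, H., Schlottbom, M.: Numerical methods for parameter identification in stationary radiative transfer.
arXiv:1311.0136 (2013)

\bibitem{EHN}
Engl, H.W., Hanke, M., Neubauer, A.: Regularization of Inverse Problems.
Kluwer, Dordrecht (1996)

\bibitem{HSSW}
Hamaker, C., Smith, K.T., Solmon, D.C., Wagner, S.L.: The divergent beam X-ray transform.
Rocky Mountain J. Math. \textbf{10}, 253--283 (1980)

\bibitem{KV}
Kohn, R., Vogelius, M.: Determining conductivity by boundary measurements.
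Comm. Pure Appl. Math. \textbf{37}, 289--298 (1984)

\bibitem{La}
Langmore, I.: The stationary transport problem with angularly averaged measurements.
Inverse Problems \textbf{24}, 015024 (2008)

\bibitem{SU}
Sun, Z., Uhlmann, G.: Generic uniqueness for an inverse boundary value problem.
Duke Math. J. \textbf{62}, 131--155 (1991)

\bibitem{ZZ}
Zhao, H., Zhong, Y.: Instability of an inverse problem for the stationary radiative transport near the diffusion limit.
SIAM J. Math. Anal. \textbf{51}, 3750--3768 (2019)

\bibitem{ZBF}
Zhu, L., Bennett, N.R., Fahrig, R.: Scatter correction method for X-ray CT using primary modulation: theory and preliminary results.
IEEE Trans. Med. Imaging \textbf{25}, 1573--1587 (2006)

\end{thebibliography}

\end{document}
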